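# Debiased Federated Training Needs Regularity Only at the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiasing methods for personalized federated learning are analyzed under global smoothness of the personalized losses. We remove this assumption for convex losses. We give one algorithm that finds a certified $\epsilon$-optimal meta model for arbitrary convex losses under partial participation. Its round complexity depends on the losses only through their growth around a minimizer, which it does not need to know. For every growth profile and participation level, a lower bound for linear-span protocols matches this complexity up to logarithmic factors. In particular, a quadratic upper bound at a single point gives $\tilde O(1/\sqrt\epsilon)$ rounds, whereas subgradient methods need $\Omega(1/\epsilon)$ iterations under the same assumption.

## 1. Introduction

Personalized federated learning trains a meta model $w$, which device $i$ adapts through a map $T_i$. With device losses $f_i$, the objective is

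$$F(w)=\frac1m\sum_{i\in[m]}F_i(w),\qquad F_i=f_i\circ T_i .$$

In each round, a fresh uniformly random set of $P$ out of $m\ge2$ devices is active.

Acar et al. (2021b) solve this problem with PFLDyn, an extension of FedDyn (Acar et al., 2021a). Their Theorem 1 assumes exact local solves and globally $L$-smooth $F_i$. For convex and $\mu$-strongly convex losses respectively, their round counts are

$$O\Big(\sqrt{\tfrac mP}\,\frac{LR^2+G/L}{\epsilon}\Big)\qquad\text{and}\qquad O\Big(\Big(\frac mP+\frac L\mu\Big)\log\frac1\epsilon\Big).$$

Here $R$ is the initial distance to the optimum and $G$ is the mean squared device gradient at the optimum.

Global smoothness is fragile. One kink far from the optimum destroys it, and MAML adaptation can destroy it even when $f_i$ is smooth. We show that the local problem of PFLDyn supports accelerated rates without it.

**Contributions.**

- We determine, up to logarithms, the round complexity of convex losses that exceed their tangents at the optimum by at most $\omega(\|w-w_*\|)$, for every convex modulus $\omega$. A single algorithm attains it for all $\omega$.
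- For $\omega(s)=Ls^\nu$ with $\nu\ge1$, this complexity is
$$\frac mP+\Big(1+\frac{m^{\max\{1/2,\,1-1/\nu\}}}{P}\Big)\Big(\frac{LR^\nu}{\epsilon}\Big)^{1/\nu}.$$
To our knowledge, the best earlier exponent of $1/\epsilon$ under this assumption was $\min\{1,2/\nu\}$. Ours is smaller for every $\nu>1$.
- If $\omega$ is quadratic and $F$ grows quadratically, we obtain $O\big((m/P+(1+\sqrt m/P)\sqrt{L/\mu})\log(1/\epsilon)\big)$ rounds. No loss has to be smooth or strongly convex.

### Related Work

**Globally regular losses.** Condat and Richtárik (2024) obtain the factor $m/P+\sqrt{mL/(P\mu)}$ for minibatch Point-SAGA, which is equivalent to FedDyn. Dai and Yan (2026) obtain $m/P+L/\mu$ for FedDyn when only $F$ is strongly convex.

Independent participation is a form of unbiased compression, so ADIANA (Li et al., 2020; He et al., 2023) also applies. It has the accelerated rates with factor $1+\sqrt m/P$ for globally smooth losses. We do not improve on it within that class. We extend its rates to losses satisfying one-point bounds.

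For Lipschitz losses, Woodworth and Srebro (2016) use $\tilde O(m+\sqrt mLR/\epsilon)$ proximal calls. Rodomanov et al. (2024) and Wang et al. (2026) adapt to unknown global regularity. Tyurin et al. (2026) and Rudomanov et al. (2026) treat $(L_0,L_1)$-smooth sums.

**Regularity at the optimum.** The normalized subgradient method has error $\omega(R/\sqrt T)$ after $T$ full subgradients (Nesterov, 2004; Grimmer, 2019). For quadratic $\omega$, Goujaud et al. (2022, Theorem 2.3) show that subgradient methods cannot beat order $LR^2/T$. With local solves and full participation, we reach error $\omega(\tilde O(R/T))$.

**Borrowed tools.** Our inner loop is a variant of ADIANA, which builds on loopless Katyusha (Kovalev et al., 2020). The outer loops are multiplier methods (Rockafellar, 1976; Kort and Bertsekas, 1976). We also use the interior-point argument behind Robinson's (1975) error bound, and a stopping time as in Li et al. (2023). The lower bound adapts the chains of Arjevani and Shamir (2015) and Woodworth and Srebro (2016).

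## 2. Method

### 2.1. Assumptions & Notations

A bar, or $\operatorname{avg}$, denotes the mean over all devices.

**Assumption 1.** *(Convexity)* Each $F_i:\mathbb R^d\to\mathbb R$ is convex, and $F$ has a minimizer $w_*$ with $\|w^1-w_*\|\le R$.

**Assumption 2.** *(Exact local solves)* An active device can evaluate $F_i$ and its least-norm subgradient. It can also solve the PFLDyn problem
$$\min_u\ F_i(u)+\langle g,w-u\rangle+\tfrac\alpha2\|w-u\|^2\tag{1}$$
exactly, and search over $\alpha>0$. Only communication rounds are counted.

Write $F_*=F(w_*)$. By the subdifferential sum rule, there are $g_i^*\in\partial F_i(w_*)$ with mean zero. Set
$$D_i(w)=F_i(w)-F_i(w_*)-\langle g_i^*,w-w_*\rangle\ge0,\qquad G=\operatorname{avg}\|g_i^*\|^2,$$
so that $\bar D=F-F_*$.

A *modulus* is a finite, convex, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. The losses *have modulus* $\omega$ if
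$$D_i(w)\le\omega(\|w-w_*\|)\qquad\text{for all }i,w.$$
This is no restriction, since $\omega(s)=\max_i\max_{\|e\|\le1}D_i(w_*+se)$ always qualifies. For $0<\epsilon<\omega(R)$, define $r(t)=\max\{s:\omega(s)\le t\}$ and

$$\mathcal T=\frac mP+\frac R{r(\epsilon)}+\frac RP\max_{j\in[1,m]}\frac{\sqrt{mj}}{r(j\epsilon)},\qquad \mathcal L=\log\frac{m\,\omega(6R)}\epsilon .$$

A *pass* repeats a query until every device has answered. With $p=P/m$, its expected length is at most $\sum_{t\ge0}\min\{1,m(1-p)^t\}=O(p^{-1}\log m)$. Throughout, $q=p/4$.

### 2.2. Algorithms

**Algorithm 1 (inner loop).** The goal is to minimize $\Psi=\bar H+\chi$. Device $i$ holds a convex, $\alpha$-smooth function $H_i$ and a vector $c_i$. The server holds $\bar c$ and a closed, $\sigma$-strongly convex function $\chi$. Given $\theta\in(0,q]$, start from $y=z=v=a\in\operatorname{dom}\chi$. Each round proceeds as follows.

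1. Send $x=\theta z+qv+(1-\theta-q)y$ to the active set $\mathcal P$.
2. Form $\hat g=\bar c+\frac1P\sum_{i\in\mathcal P}(\nabla H_i(x)-c_i)$. Then set $c_i^+=\nabla H_i(x)$ for $i\in\mathcal P$ and update $\bar c$.
3. Set $z^+=\arg\min_w\{\langle\hat g,w\rangle+\chi(w)+\frac\sigma{2\theta}\|w-z\|^2\}$ and $y^+=x+\theta(z^+-z)$.
4. Independently, set $v^+=y$ with probability $q$, and $v^+=v$ otherwise.

The output is the last $v$.

**Algorithm 2 (quadratic growth).** Set
$$\alpha=8L,\qquad\sigma=\frac\mu{32},\qquad\theta=\min\Big\{q,\sqrt{\frac{\sigma}{2\alpha(1+80m/P^2)}}\Big\}.$$
Start from $a=w^1$ and $g_i=c_i=0$. In each stage, let $H_i(w)$ be the value of (1) with $g=g_i$. Run Algorithm 1 with $\chi=\frac\sigma2\|\cdot-a\|^2$ for $\lceil27/\theta\rceil$ rounds. Then set $a\leftarrow v$ and $g_i\leftarrow\nabla H_i(v)$, and keep $c_i$.

A device performs its pending updates of $g_i$ when it is next active. Sending the stage endpoints costs at most $m$ vectors per stage, which is less than the stage's ordinary traffic.

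**A penalty for general losses.** Define $\phi$ on $[0,\infty)$ by
$$\phi(0)=\phi'(0)=0,\qquad\phi''(t)=\min\{\exp(t),P^2/m\}.$$
It is quadratic when $P\le\sqrt m$. For larger $P$, it stiffens on devices that move far from the server model.

**Subroutine $\mathrm{Solve}(\{\psi_i\},\beta,X,\Gamma)$.** The inputs are convex functions $\psi_i\ge0$, a ball $X$ of radius $R'$, an affine function $\beta$ that is nonnegative on $X$, and $\Gamma>0$. Given a parameter $N\ge m/P$, put $\lambda=N/R'$ and
$$H_i(w)=\min_u\{\psi_i(u)+\Gamma\phi(\lambda\|w-u\|)\}.\tag{2}$$
Let $\Phi=\beta+\bar H$ and $\operatorname{gap}(w)=\max_{w'\in X}\langle\nabla\Phi(w),w-w'\rangle$. Set $\theta=1/(300N)$ and $\zeta=(5000mN^2)^{-2}$. Start with $a$ at the center of $X$, and repeat the following *trial*.

1. Make a pass at $a$. Set $c_i=\nabla H_i(a)$, $V=\max\{\Phi(a),\Gamma\}$ and $\sigma=V/(80R'^2)$.
2. Run Algorithm 1 for $\lceil3\theta^{-1}\log(16/\zeta)\rceil$ rounds, with $\chi=\beta+\frac\sigma2\|\cdot-a\|^2$ restricted to $X$.
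3. Make a pass at the output $v$. The trial *succeeds* if $\operatorname{gap}(v)\le V/40$. On success, return $v$ if $V\le10\Gamma$, and otherwise set $a\leftarrow v$.

**Algorithm 3 (arbitrary convex losses).** Let $\epsilon_0=\epsilon/20$, and let $\mathcal B$ be the ball of radius $2R$ around $w^1$. An *attempt* with parameter $N$ maintains affine minorants $\ell_i\le F_i$.

1. *Initialize.* Let $\ell_i$ be a tangent of $F_i$ at $w^1$, and collect $\bar\ell$ by a pass. Let $\Gamma$ be the least number $2^J\epsilon_0\ge2R\|\nabla\bar\ell\|$ with integer $J\ge0$.
2. *Debias.* While $\Gamma>\epsilon_0$, compute
$$w=\mathrm{Solve}\big(\{F_i-\ell_i\},\ \bar\ell-\min\nolimits_{\mathcal B}\bar\ell,\ \mathcal B,\ \Gamma\big).$$
Replace $\ell_i$ by the tangent of $\ell_i+H_i$ at $w$, and halve $\Gamma$.
3. *Reach consensus.* Set $h_i=F_i-\ell_i$, $t_i=0$ and $w=w^1$. For $s=1,\frac12,\frac14,\dots$, update
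$$w\leftarrow\mathrm{Solve}\big(\{(h_i-t_i)_+\},\ 0,\ (1-s)w+s\mathcal B,\ 6s\epsilon_0\big).$$
Set $t_i\leftarrow h_i(u_i)$, where $u_i$ is the minimizer in (2) at the new $w$. Evaluate $F(w)$ by a pass, and output $w$ if $F(w)-\min_{\mathcal B}\bar\ell\le\epsilon$.

For $\tau=1,2,4,\dots$ and each power of two $N\in[m/P,\tau]$, Algorithm 3 runs a fresh attempt for at most $\tau$ rounds. It stops at the first output.

Step 3 is needed because, without smoothness, a model close to good device models may still have a large loss. It shrinks the disagreement geometrically while keeping the total increase in loss bounded.

Each active device exchanges $O(1)$ vectors and scalars per round. Every problem (2) above is covered by Assumption 2. Indeed, if $u_i\ne w$, optimality says that a positive multiple of $w-u_i$ lies in $\partial(F_i-\ell_i)(u_i)$. So $u_i$ solves (1) with $g=\nabla\ell_i$ and some $\alpha>0$.

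### 2.3. Analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) (Convex) Algorithm 3 needs no problem constant other than $R$. It stops almost surely, and its output always satisfies $F(w)-F_*\le\epsilon$. For every modulus $\omega$ of the losses with $\epsilon<\omega(R)$, its expected number of rounds is $O(\mathcal T\mathcal L^5)$.*

*(ii) (Quadratic growth) Suppose that $D_i(w)\le\frac L2\|w-w_*\|^2$ and $F(w)-F_*\ge\frac\mu2\|w-w_*\|^2$ for all $i,w$, with $\mu>0$. Then Algorithm 2 reaches $E[F(a)-F_*]\le\frac L2E\|a-w_*\|^2\le\epsilon$ in*
$$O\Big(\Big(\frac mP+\Big(1+\frac{\sqrt m}P\Big)\sqrt{\frac L\mu}\Big)\log\Big(2+\frac{L^2R^2+G}{\mu\epsilon}\Big)\Big)\ \text{rounds}.$$

*All implied constants are absolute.*

The hypotheses of Acar et al. (2021b) imply ours with $\omega(s)=Ls^2/2$. Theorem 1 replaces their $1/\epsilon$ by $1/\sqrt\epsilon$, up to logarithms and an additive $m/P$, and it replaces $L/\mu$ by $\sqrt{L/\mu}$. Part (i) does not depend on $G$.

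For the lower bound, take $w^1=0$ and $\mathcal S_0=\{0\}$. For each device $i$ active in round $t$, let $\mathcal S_t^i$ be the smallest subspace that contains $\mathcal S_{t-1}$ and is closed under all proximal maps and the least-norm subgradient map of $F_i$. Let $\mathcal S_t$ be the sum of these subspaces.

A *span protocol* is a possibly randomized protocol whose output after $T$ rounds lies in $\mathcal S_T$. This allows unlimited local steps and messages. It includes PFLDyn with zero initial states, and both of our methods.

**Theorem 2.** *Fix $m\ge2$, $P$, $R$, a modulus $\omega$, and $0<\epsilon<\omega(R)$. Suppose a span protocol finds an $\epsilon$-optimal model within $T$ rounds with probability greater than $1/2$, for all losses in all dimensions that satisfy Assumption 1 and have modulus $\omega$. Then $T\ge\mathcal T/174$.*

One-point bounds survive convexification, so Theorem 1 also covers some nonconvex problems.

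**Proposition 1.** *Let $F_i$ be arbitrary real functions. Suppose some $w_*$ and some vectors $g_i^*$ with mean zero satisfy*
$$\tfrac\mu2\|w-w_*\|^2\le D_i(w)\le\tfrac L2\|w-w_*\|^2\qquad\text{for all }i,w.$$
*Then Algorithm 2, applied to the convex envelopes of the $F_i$, has the guarantee of Theorem 1(ii) for $F$.*

*The hypothesis holds for MAML, $T_i(w)=w-\eta\nabla f_i(w)$, with $\mu=\mu_0/8$ and $L=2L_0$, under the following conditions:*

- *$\mu_0I\preceq\nabla^2f_i\preceq L_0I$, the Hessians are $\rho$-Lipschitz, and $0<\eta\le1/(2L_0)$;*
- *$F$ has a stationary point $w_*$ with $\eta\rho\|\nabla f_i(T_i(w_*))\|\le\mu_0/8$ for all $i$.*

Finn et al. (2019) use a similar gradient condition on the whole domain, whereas we need it at one point. For example, $f_i(w)=w^2+\cos w$ qualifies with $w_*=0$, although $(f_i\circ T_i)''$ is unbounded above and below. Convex envelopes can be expensive to compute, so the proposition concerns communication only.

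## 3. Conclusion

Growth around the optimum determines the round complexity of convex federated training, up to the factor $\mathcal L^5$. This factor is polylogarithmic for polynomial moduli, but can be large for exponential ones. Like PFLDyn, our methods assume exact local solves. The lower bound is proved for span protocols. We do not improve the general nonconvex stationarity bound of Acar et al. (2021b).

## A. Proof

We first analyze the inner loop. We then derive each part of Theorem 1 from a few lemmas, whose proofs follow the derivation.

### A.1. Inner Loop Analysis

Let $\hat w$ minimize $\Psi$. Put $\delta(w)=\Psi(w)-\Psi(\hat w)$, $\Lambda=\sigma/(2\theta^2)$ and $C=\operatorname{avg}\|c_i-\nabla H_i(v)\|^2$. Define
$$Z=\delta(y)+\Big(1+\frac\theta{2q}\Big)\delta(v)+\frac{\sigma(1+\theta)}2\|z-\hat w\|^2+\frac C{20\alpha}.$$
Since $\frac\sigma2\|a-\hat w\|^2\le\delta(a)$, the initial value satisfies
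$$Z_0\le4\delta(a)+C_0/(20\alpha).\tag{3}$$
Within a round, let $l$ be the tangent of $\bar H$ at $x$, and let $b=\bar H-l\ge0$.

**Lemma 1.** *(Contraction) Suppose that $\Lambda\ge80\alpha m/P^2$, and that every outcome of the current round satisfies*
$$b(y^+)\le\tfrac\Lambda2\|y^+-x\|^2.\tag{4}$$
*Then, conditionally on the past, $EZ^+\le(1-\theta/3)Z$.*

**Proof.** We have $y^+=\theta z^++qv+(1-\theta-q)y$. Inequality (4) and convexity of $\chi$ give
$$\Psi(y^+)\le(1-\theta-q)(\Psi-b)(y)+q(\Psi-b)(v)+\theta(l+\chi)(z^+)+\tfrac\sigma4\|z^+-z\|^2.$$
Let $\xi=\hat g-\nabla\bar H(x)$, which has mean zero. Strong convexity of the problem defining $z^+$, together with $l\le\bar H$, gives
$$\theta(l+\chi)(z^+)\le\theta\Psi(\hat w)+\theta\langle\xi,\hat w-z^+\rangle+\tfrac\sigma2\big(\|z-\hat w\|^2-\|z^+-z\|^2-(1+\theta)\|z^+-\hat w\|^2\big).$$
Use $\theta\langle\xi,z-z^+\rangle\le\frac\sigma4\|z^+-z\|^2+\frac1{2\Lambda}\|\xi\|^2$ and take expectations:
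$$\begin{aligned}E\Big[\delta(y^+)+\tfrac{\sigma(1+\theta)}2\|z^+-\hat w\|^2\Big]\le{}&(1-\theta-q)(\delta-b)(y)+q(\delta-b)(v)\\&+\tfrac\sigma2\|z-\hat w\|^2+\frac{E\|\xi\|^2}{2\Lambda}.\end{aligned}\tag{5}$$

Convexity and smoothness give $\operatorname{avg}\|\nabla H_i(w)-\nabla H_i(x)\|^2\le2\alpha b(w)$. Hence
$$\frac{E\|\xi\|^2}{2\Lambda}\le\frac{\operatorname{avg}\|\nabla H_i(x)-c_i\|^2}{2\Lambda P}\le\frac{C+2\alpha b(v)}{\Lambda P}\le\frac{qC}{20\alpha}+\frac q{10}b(v).$$

Next, let $C'=\operatorname{avg}\|c_i^+-\nabla H_i(v)\|^2$. Then $EC'\le(1-4q)C+8q\alpha b(v)$. If $v$ is replaced by $y$, then $C^+\le2C'+8\alpha(b(v)+b(y))$. Otherwise $C^+=C'$. Since $q\le1/4$,
$$EC^+\le(1-3q)C+18q\alpha b(v)+8q\alpha b(y).$$

Add this inequality to (5) with weight $1/(20\alpha)$. Add the identity $E\delta(v^+)=(1-q)\delta(v)+q\delta(y)$ with weight $1+\theta/(2q)$. The terms in $b$ have nonpositive total coefficients, so
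$$EZ^+\le\Big(1-\frac\theta2\Big)\delta(y)+\Big(1+\frac\theta{2q}-\frac\theta2\Big)\delta(v)+\frac\sigma2\|z-\hat w\|^2+\frac{(1-2q)C}{20\alpha}\le\Big(1-\frac\theta3\Big)Z,$$
where we use $\theta\le q$. □

### A.2. Strongly Convex Analysis

At the start of a stage of Algorithm 2, define
$$Q=\tfrac1\alpha\operatorname{avg}\|g_i-g_i^*\|^2,\qquad\mathcal E=\sigma\|a-w_*\|^2+Q,$$
$$U(w)=\operatorname{avg}\min_u\big\{D_i(u)+\tfrac\alpha4\|w-u\|^2\big\},\qquad\Pi=\mathcal E+\tfrac14U(a)+\tfrac1\alpha\operatorname{avg}\|c_i-g_i\|^2.$$

**Lemma 2.** *(Stage bound) Conditionally on the past, each stage satisfies $E\Pi^+\le\frac34\Pi$.*

Initially $\Pi\le LR^2+G/L$, and always $\frac L2\|a-w_*\|^2\le16(L/\mu)\Pi$. A stage lasts $O(1/\theta)=O(m/P+(1+\sqrt m/P)\sqrt{L/\mu})$ rounds. So Lemma 2 proves Theorem 1(ii).

We need two further lemmas. Let $u_i(w)$ be the minimizer in (1). Then $\nabla H_i(w)=g_i+\alpha(w-u_i(w))\in\partial F_i(u_i(w))$, and $H_i\le F_i$.

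**Lemma 3.** *(Envelope bounds) For all $w$, we have $\sigma\|w-w_*\|^2\le U(w)/8$ and*
$$\operatorname{avg}\big[D_i(u_i(w))+\tfrac\alpha4\|w-u_i(w)\|^2\big]-Q\le\bar H(w)-F_*\le3U(w)+Q.$$

**Lemma 4.** *(Bias bound) We have $\frac1\alpha\operatorname{avg}\|\nabla H_i(\hat w)-g_i^*\|^2\le\mathcal E/16$.*

**Proof of Lemma 2.** Let $n$ be the stage length and $v$ its output. Smoothness and optimality of $\hat w$ give
$$\operatorname{avg}\|\nabla H_i(v)-\nabla H_i(\hat w)\|^2\le2\alpha\delta(v).$$
With Lemma 4, this yields $Q^+\le\mathcal E/8+4\delta(v)$.

Also $\bar H(v)\le\Psi(w_*)+\delta(v)\le F_*+\frac\sigma2\|a-w_*\|^2+\delta(v)$, so Lemma 3 gives $U(v)\le\mathcal E+\delta(v)$. Therefore
$$\Pi^+\le\tfrac38U(v)+Q^++C_n/\alpha\le\tfrac12\Pi+20Z_n.$$

Lemma 3 bounds both $\delta(a)$ and $\frac\alpha4\operatorname{avg}\|a-u_i(a)\|^2$ by $3U(a)+2Q\le12\Pi$. It follows that
$$C_0/\alpha\le\tfrac2\alpha\operatorname{avg}\|c_i-g_i\|^2+2\alpha\operatorname{avg}\|a-u_i(a)\|^2\le98\Pi,$$
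and (3) gives $Z_0\le53\Pi$.

Since $\Lambda\ge\alpha(1+80m/P^2)$, Lemma 1 applies in every round. Hence $E\Pi^+\le(\frac12+1060\exp(-9))\Pi\le\frac34\Pi$. □

**Proof of Lemma 3.** For any $u$, the point $(w+w_*)/2$ is the midpoint of $u$ and $w_*+w-u$. Hence
$$D_i\big(\tfrac{w+w_*}2\big)\le\tfrac12\big[D_i(u)+\tfrac L2\|w-u\|^2\big].$$
Minimize over $u$, average, and use quadratic growth. This gives $\frac\mu8\|w-w_*\|^2\le\frac12U(w)$, which is the first claim.

The second claim follows from the identity
$$\bar H(w)-F_*=\operatorname{avg}\min_u\big\{D_i(u)+\langle g_i-g_i^*,w-u\rangle+\tfrac\alpha2\|w-u\|^2\big\},$$
where the inner product has absolute value at most $\frac1\alpha\|g_i-g_i^*\|^2+\frac\alpha4\|w-u\|^2$. □

**Proof of Lemma 4.** Write $u_i=u_i(\hat w)$ and $g_i'=\nabla H_i(\hat w)$. For every vector $e$, the subgradient inequality and $D_i(u_i)\ge0$ give
$$\tfrac L2\|e\|^2\ge D_i(w_*+e)\ge\langle g_i'-g_i^*,w_*+e-u_i\rangle.$$
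Take $e=(g_i'-g_i^*)/L$ and average:
$$\begin{aligned}\tfrac1{2L}\operatorname{avg}\|g_i'-g_i^*\|^2&\le\operatorname{avg}\langle g_i'-g_i^*,u_i-w_*\rangle\\&=\sigma\langle a-\hat w,\hat w-w_*\rangle+\tfrac1\alpha\operatorname{avg}\langle g_i-g_i',g_i'-g_i^*\rangle\le\mathcal E/4,\end{aligned}$$
where we use $u_i=\hat w+(g_i-g_i')/\alpha$, the optimality condition $\operatorname{avg}g_i'=\sigma(a-\hat w)$, and $\langle x,y\rangle\le\|x+y\|^2/4$. Substituting $\alpha=8L$ finishes the proof. □

**Proof of Proposition 1.** The convex envelope of $F_i$ lies between $F_i$ and the convex function $F_i(w_*)+\langle g_i^*,w-w_*\rangle+\frac\mu2\|w-w_*\|^2$. So the envelopes satisfy the hypotheses of Theorem 1(ii). The resulting distance bound controls $F-F_*$.

For MAML, take $g_i^*=\nabla F_i(w_*)$. Put $e=w-w_*$ and $\Delta=T_i(w)-T_i(w_*)$, and let $J_i$ be the Jacobian of $T_i$ at $w_*$. Then
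$$\tfrac12\|e\|\le\|\Delta\|\le\|e\|,\qquad\|\Delta-J_ie\|\le\tfrac{\eta\rho}2\|e\|^2.$$
Now $D_i(w)$ equals $\langle\nabla f_i(T_i(w_*)),\Delta-J_ie\rangle$ plus a number in $[\frac{\mu_0}2\|\Delta\|^2,\frac{L_0}2\|\Delta\|^2]$. The inner product has absolute value at most $\mu_0\|e\|^2/16$, which gives both bounds. □

### A.3. Convex Analysis

For a tuple $\mathbf e=(e_1,\dots,e_m)$, define the Luxemburg norm
$$\|\mathbf e\|_\phi=\inf\{s>0:\operatorname{avg}\phi(\|e_i\|/s)\le1\}.$$
Convexity of $\phi$ gives
$$\lambda\|\mathbf e\|_\phi\le\max\{1,\operatorname{avg}\phi(\lambda\|e_i\|)\}.\tag{6}$$
Let $\varrho=\min_{j\in[1,m]}r(j\epsilon_0)/\phi^{-1}(j)$.

**Lemma 5.** *(Flat ball) We have $R/\varrho=O(\mathcal T\log m)$. If $\|\mathbf e\|_\phi\le\varrho$, then $\operatorname{avg}\omega(\|e_i\|)\le2\epsilon_0$.*

**Lemma 6.** *(Attempt bound) An untruncated attempt with $N\ge\max\{m/P,16R/\varrho\}$ produces an output in $O(N\mathcal L\log^2(mN))$ expected rounds.*

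These lemmas imply Theorem 1(i). For every $N$, the function $\ell_i+H_i$ in Step 2 is convex and at most $F_i$. So every $\ell_i$ is a minorant, $\min_{\mathcal B}\bar\ell\le F_*$, and every output is $\epsilon$-optimal.

Let $N_*$ be the least power of two allowed in Lemma 6. Then $N_*=O(\mathcal T\log m)$. Convexity gives $r(\epsilon)\ge\epsilon R/\omega(R)$, so $\log(mN_*)=O(\mathcal L)$. The expected length of an attempt with $N_*$ is therefore at most some $\tau_0\ge N_*$ with $\tau_0=O(\mathcal T\mathcal L^4)$.

By Markov's inequality, each budget $\tau\ge8\tau_0$ fails with conditional probability at most $1/8$. A budget costs $O(\tau\log(2\tau))$ rounds in total. Summing the geometric series gives $O(\tau_0\log\tau_0)=O(\mathcal T\mathcal L^5)$ expected rounds. □

To prove Lemma 6, we use the following guarantee for the subroutine.

**Lemma 7.** *(Solve bound) Suppose that $0\le\beta\le4\Gamma$ on $X$ and $\min_X\bar\psi\le\Gamma$. Then Solve returns $w\in X$ with $\operatorname{gap}(w)\le\Gamma/4$ in $O(N\log^2(mN))$ expected rounds.*

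**Proof of Lemma 6.** *Debiasing.* We show that Step 2 maintains
$$\min\nolimits_{\mathcal B}\bar\ell\ge F_*-\Gamma.\tag{7}$$
This holds initially because $\bar\ell(w^1)=F(w^1)\ge F_*$. Moving a distance $5R$ from $w^1$ along $\nabla\bar\ell$ shows that $5R\|\nabla\bar\ell\|\le\omega(6R)$ initially. So Step 2 has $O(\mathcal L)$ iterations.

Assume (7), and write $h_i=F_i-\ell_i\ge0$ and $g_i=\nabla\ell_i$. Since $\mathcal B$ contains the ball of radius $R$ around $w_*$,
$$\bar h(w_*)+R\|\bar g\|\le\Gamma.\tag{8}$$
Thus Lemma 7 applies to the next call. For every tuple $\mathbf e$,
$$0\le h_i(w_*+e_i)=h_i(w_*)+D_i(w_*+e_i)-\langle g_i-g_i^*,e_i\rangle.$$
Average this for $\|\mathbf e\|_\phi\le\varrho$, using (8), Lemma 5 and $\Gamma\ge2\epsilon_0$. By symmetry and homogeneity,
$$|\operatorname{avg}\langle g_i-g_i^*,e_i\rangle|\le2\Gamma\|\mathbf e\|_\phi/\varrho\qquad\text{for all }\mathbf e.\tag{9}$$

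Let $w$ be the returned point and $u_i$ the minimizers in (2). Put $e_i=w-u_i$ and $Y=\operatorname{avg}\phi(\lambda\|e_i\|)$. Then
$$\begin{aligned}\bar\ell(w)+\bar H(w)&=F_*+\operatorname{avg}\big[D_i(u_i)+\langle g_i-g_i^*,e_i\rangle\big]+\Gamma Y\\&\ge F_*-\tfrac\Gamma4(1+Y)+\Gamma Y\ \ge\ F_*-\tfrac\Gamma4,\end{aligned}$$
where we use (9), (6) and $\lambda\varrho=N\varrho/(2R)\ge8$. Since $\operatorname{gap}(w)\le\Gamma/4$, the new $\bar\ell$ is at least $F_*-\Gamma/2$ on $\mathcal B$. This proves (7).

*Consensus.* Now (8) holds with $\Gamma=\epsilon_0$. Adding $h_i(w_*-e)\ge0$ to $h_i(w_*+e)$ cancels the linear terms, so
$$h_i(w_*+e)\le2h_i(w_*)+2\omega(\|e\|).\tag{10}$$
With Lemma 5, this gives
$$\operatorname{avg}h_i(w_*+e_i)\le6\epsilon_0\qquad\text{whenever }\|\mathbf e\|_\phi\le\varrho.\tag{11}$$

We claim that Lemma 7 applies at every scale $s$, and that afterwards the vectors $e_i=w-u_i$ satisfy $\|\mathbf e\|_\phi\le s\varrho/2$.

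At $s=1$, the point $w_*$ verifies the hypothesis of Lemma 7. At a later scale, the previous iteration gives $\|\mathbf e\|_\phi\le s\varrho$. Consider the following point of the new ball:
$$w^\circ=(1-s)w+sw_*=(1-s)u_i+s\big(w_*+\tfrac{1-s}se_i\big).$$
Since $t_i=h_i(u_i)\ge0$, convexity and (11) give $\operatorname{avg}(h_i(w^\circ)-t_i)_+\le6s\epsilon_0$. This is the hypothesis with $\Gamma=6s\epsilon_0$.

The new point therefore satisfies $\bar H(w)\le\frac54\Gamma$. By (6), the new residuals satisfy
$$\|\mathbf e\|_\phi\le\frac5{4\lambda}=\frac{5sR}{2N}\le\frac{s\varrho}2,$$
which proves the claim. The same bound on $\bar H(w)$ shows that $\operatorname{avg}t_i$ increases by at most $7.5s\epsilon_0$. Hence $\operatorname{avg}t_i\le15\epsilon_0$ throughout.

After the iteration at scale $s$, write
$$w=(1-s)u_i+\tfrac s2(2w-w_*)+\tfrac s2\big(w_*+\tfrac{2(1-s)}se_i\big).$$
We have $w\in\mathcal B$, so $2w-w_*$ is within $6R$ of $w_*$. Convexity, (10) and (11) give
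$$\bar h(w)\le15\epsilon_0+s\big(\omega(6R)+4\epsilon_0\big).$$
By (8), also $\bar\ell(w)-\min_{\mathcal B}\bar\ell\le4\epsilon_0$. The stopping test thus passes once $s\le\epsilon_0/(\omega(6R)+4\epsilon_0)$, which takes $O(\mathcal L)$ iterations. Lemma 7 bounds the cost of each call, and this bound dominates the extra passes. □

It remains to prove Lemmas 5 and 7. The latter uses one more estimate.

**Lemma 8.** *(Curvature bound) The functions in (2) are convex and $\alpha$-smooth with $\alpha=\Gamma\lambda^2P^2/m$, and $0\le H_i\le\psi_i$. For $\lambda\|e\|\le1$,*
$$\bar H(w+e)\le\bar H(w)+\langle\nabla\bar H(w),e\rangle+\tfrac{15}2\lambda^2(\Gamma+\bar H(w))\|e\|^2.\tag{12}$$

**Proof of Lemma 5.** For $t\ge\log m$ we have $\phi''(t)=P^2/m$. Hence $\phi^{-1}(j)\le\log m+\sqrt{2mj}/P$. Convexity of $\omega$ gives $r(j\epsilon_0)\ge r(j\epsilon)/20$, and the first claim follows.

If $\|\mathbf e\|_\phi\le\varrho$, put $j_i=\max\{1,\phi(\|e_i\|/\varrho)\}$. Then $j_i\in[1,m]$ and $\operatorname{avg}j_i\le2$. Moreover, $\|e_i\|\le\varrho\,\phi^{-1}(j_i)\le r(j_i\epsilon_0)$. So $\omega(\|e_i\|)\le j_i\epsilon_0$, and averaging finishes the proof. □

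**Proof of Lemma 7.** We first show that each trial succeeds with conditional probability at least $1/2$. Its parameters satisfy $\theta\le q$ and
$$\Lambda=562.5\,V\lambda^2\ge80\alpha m/P^2.$$
Since $0\le\Psi(\hat w)\le\Psi(a)\le V$ and $C_0=0$, inequality (3) gives $Z_0\le4V$.

Suppose that $Z\le16V$ at the start of a round. Then $\bar H(y)$ and $\bar H(v)$ are at most $17V$. By convexity, the same holds at $x'=qv+(1-q)y$. For every outcome of the round,
$$\|x-x'\|,\ \|y^+-x\|\le2\theta R'=\frac1{150\lambda}.$$
Add (12) at $x'$ for the two displacements $\pm(x-x')$, and use $\bar H\ge0$. This gives
$$\bar H(x)\le34V+\frac{15\cdot18}{150^2}V\le35V.$$
Now (12) at $x$ gives $b(y^+)\le270V\lambda^2\|y^+-x\|^2$, so (4) holds.

Let $\kappa$ be the first time at which $Z>16V$, and let $n$ be the length of the run. By Lemma 1, $Z_{t\wedge\kappa}$ is a nonnegative supermartingale. Hence $\Pr(\kappa\le n)\le1/4$. Lemma 1 also gives
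$$E[Z_n\mathbf 1_{\kappa>n}]\le4V(1-\theta/3)^n\le\zeta V/4.$$
So $\delta(v)\le\zeta V$ with probability at least $1/2$.

On this event, strong convexity gives $\|v-\hat w\|\le13R'\sqrt\zeta$. Let $\tilde\Psi=\Phi+\frac\sigma2\|\cdot-a\|^2$. For every $w'\in X$,
$$\begin{aligned}\langle\nabla\Phi(v),v-w'\rangle&=\sigma\langle v-a,w'-v\rangle+\langle\nabla\tilde\Psi(\hat w),v-w'\rangle+\langle\nabla\tilde\Psi(v)-\nabla\tilde\Psi(\hat w),v-w'\rangle\\&\le\sigma R'^2+\delta(v)+2R'(\alpha+\sigma)\|v-\hat w\|\\&\le V\big(\tfrac1{80}+\zeta+52mN^2\sqrt\zeta\big)\le V/40,\end{aligned}$$
where we use convexity, optimality of $\hat w$ on $X$, and $(\alpha+\sigma)R'^2\le2mN^2V$. So the trial succeeds.

We now count the trials. Choose $w^\circ\in X$ with $\bar\psi(w^\circ)\le\Gamma$. Then $\min_X\Phi\le5\Gamma$. Smoothness and nonnegativity give $\bar H(a)\le2\bar H(w^\circ)+\alpha\|a-w^\circ\|^2$. So the first value of $V$ is at most $(6+mN^2)\Gamma$.

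A successful trial with $V>10\Gamma$ gives $\Phi(v)\le5\Gamma+V/40\le0.525V$. Hence $O(\log(mN))$ successes suffice, and the last one has gap at most $\Gamma/4$. Each trial, including its two passes, takes $O(N\log(mN))$ expected rounds. □

**Proof of Lemma 8.** Convexity and the bounds $0\le H_i\le\psi_i$ are immediate from (2). The minimizer $u_i$ exists by coercivity and is unique by strict convexity.

At a point of norm $t$, the Hessian of $\phi(\|\cdot\|)$ has eigenvalues $\phi''(t)$ and $\phi'(t)/t\le\phi''(t)$. Keeping $u_i$ fixed in (2) therefore gives an $\alpha$-smooth upper bound on $H_i$ that is tight at $w$. Since $H_i$ is convex, it is differentiable and $\alpha$-smooth.

Let $t=\lambda\|w-u_i\|$. Within distance $1/\lambda$ of $w$, the upper bound has curvature at most $\Gamma\lambda^2\phi''(t+1)$. If $t\le1$, then $\phi''(t+1)\le\exp(2)$. If $t\ge1$, then
$$\phi(t)\ge\tfrac12\phi''(t-1)\ge\tfrac12\exp(-2)\,\phi''(t+1).$$
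In both cases $\phi''(t+1)\le15(1+\phi(t))$. Finally, $\Gamma\phi(t)\le H_i(w)$. Taylor's formula and averaging give (12). □

### A.4. Lower Bound Analysis

We prove Theorem 2 with one instance for each term of $\mathcal T$.

**First term.** In dimension one, choose $\xi\in\partial\omega(R)$ and set
$$F_i(w)=\omega(|w-R|)+\xi w\quad(i\ge2),\qquad F_1(w)=\omega(|w-R|)-(m-1)\xi w.$$
These losses have modulus $\omega$ at $w_*=R$. Every $F_i$ with $i\ge2$ is minimized at $0$. So $\mathcal S_t=\{0\}$ until device 1 is active, and until then the error is $\omega(R)>\epsilon$. Success with probability above $1/2$ requires $pT>1/2$. Thus $m/P\le2T$ and $T\ge1$.

**Chains.** The other two instances use $k$ blocks, each a copy of $\mathbb R^n$. Fix the constant $x_0=R/\sqrt{kn}$. Within a block, let $K_1$ be the affine space defined by $x_{l-1}=x_l$ for odd $l\in[n]$. Define $K_2$ in the same way for even $l$.

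Each device has loss $0$, or it has loss $\omega(\operatorname{dist}(x,K_1))$ or $\omega(\operatorname{dist}(x,K_2))$ on one block $x$. These losses are convex. They vanish at the vector $w_*$ whose entries all equal $x_0$, which has norm $R$. They have modulus $\omega$, with $g_i^*=0$.

A proximal step moves a block along the segment toward its projection, and the least-norm subgradient is parallel to that segment. Projection onto $K_1$ preserves support in the first $l$ coordinates when $l$ is odd. Projection onto $K_2$ does so when $l$ is even. Hence the reachable prefix of a block grows by at most one coordinate per round, and only when one of its devices is active.

If $x_n=0$, then
$$\operatorname{dist}(x,K_1)^2+\operatorname{dist}(x,K_2)^2\ge\frac12\sum_{l=1}^n(x_{l-1}-x_l)^2\ge\frac{x_0^2}{2n}.$$
So one of the two distances is at least $R/(2n\sqrt k)$.

**Second term.** Take $k=1$ and $n=T+1$. Split the devices as evenly as possible between $K_1$ and $K_2$, so each part has at least $m/3$ devices. After $T$ rounds $x_n=0$, and the error is at least
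$$\tfrac13\,\omega\big(R/(2n)\big)\ge\omega\big(R/(6n)\big).$$
Therefore $R/r(\epsilon)\le6(T+1)\le12T$.

**Third term.** Fix $j\in[1,m]$ and let $k=\max\{1,\lfloor m/(2j)\rfloor\}$. Then $2k\le m$ and $m/(4j)\le k\le m/j$. Give each block two devices, one for $K_1$ and one for $K_2$. All other losses are zero. Take $n=\lfloor8pT\rfloor+1$.

The two devices of a block are activated $2pT$ times in expectation. By Markov's inequality, the block reaches its last coordinate with probability at most $1/4$. By Markov's inequality again, with probability at least $1/2$, at least half of the blocks have $x_n=0$. On that event, the error is at least
$$\frac k{2m}\,\omega\Big(\frac R{2n\sqrt k}\Big)\ge\frac1j\,\omega\Big(\frac R{16n\sqrt k}\Big).$$
This event intersects the success event, so $R/(16n\sqrt k)\le r(j\epsilon)$. Using $k\le m/j$, we obtain
$$\frac{R\sqrt{mj}}{P\,r(j\epsilon)}\le\frac{16n}p\le16\Big(8T+\frac mP\Big)\le160T.$$

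Adding the three bounds gives $\mathcal T\le174T$. □
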